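\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\title{Optimal regression with corrupted cells and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study least-squares regression when an adversary overwrites a fraction $\eps$ of the cells in each column of the data table. Once $\eps$ exceeds the inverse of the dimension, every row may be affected and the theory of row outliers no longer applies. The optimal error was known for isotropic Gaussian features. We determine it, up to constant factors in the error and in $\eps$, for features with unknown covariance and $q>2$ moments. The model may be misspecified, the noise heavy-tailed, and the parameter dense or $s$-sparse. The critical corruption level is of order $s^{-q/(2q-2)}$. With four moments and a signal comparable to the noise, the optimal error is of order $s^{1/3}\sqrt{\eps}$. In general it is given by an explicit formula involving a capped $\ell_1$ norm of the parameter. A polynomial-time estimator attains this error for all parameters simultaneously, and the matching lower bound holds even when the locations of the corrupted cells are revealed.
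\end{abstract}

\section{Introduction}
\label{sec:intro}

Most of robust statistics regards an observation as either clean or lost. Data tables, however, are often assembled from many sensors or sources, and errors then strike individual cells. \citet{alqallaf} formalized this situation and pointed out its main difficulty: with $d$ columns, a fraction of order $1/d$ of bad cells is enough to spoil most rows. Many methods for such \emph{cellwise} outliers have been proposed since, see the surveys of \citet{challenges} and \citet{survey}. For regression, two basic questions have remained open outside of light-tailed designs. How many corrupted cells can be tolerated, and what is the best possible error?

\paragraph{Setting.}

Let $(X,Y)\in\R^d\times\R$ have distribution $P$. We want to estimate the best linear predictor
\[
\ts=\operatorname*{argmin}_{\theta\in\R^d}\E(Y-\theta^\top X)^2 .
\]
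The noise $\xi=Y-X^\top\ts$ satisfies $\E[\xi X]=0$, but it need not be independent of $X$. We write $X^j$ for the $j$-th feature, $\Sigma=\E[XX^\top]$ and $\|v\|_\Sigma=\|v^\top X\|_{L_2}$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

\begin{assumption}
\label{ass:dist}
The vector $\ts$ is $s$-sparse, where $1\le s\le d$, and $\Sigma\succeq I$. There are $q\in(2,\infty)$, $r\in[2,\infty]$, $\kappa\ge1$ and $\sigma>0$ such that, for all $j$ and all $v\in\R^d$,
\[
\|X^j\|_{L_q}\le\kappa,\qquad \|v^\top X\|_{L_q}\le\kappa\|v\|_\Sigma,\qquad \|\xi\|_{L_r}\le\sigma .
\]
\end{assumption}

Dense regression is the case $s=d$. The matrix $\Sigma$ is unknown and its largest eigenvalue may be of order $d$. Throughout the paper we put
\[
q'=\frac{q}{q-1}\in(1,2),\qquad r'=\frac{r}{r-1}\in[1,2],\qquad a=1-\frac1q-\frac1r>0 .
\]

\begin{assumption}
\label{ass:corr}
The pairs $(X_i,Y_i)_{i=1}^n$ are i.i.d.\ with distribution $P$. A possibly randomized adversary inspects them and replaces at most $\eps n$ cells in each of the $d+1$ columns by arbitrary values. We observe the resulting table $(\wt X_i,\wt Y_i)_{i=1}^n$.
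\end{assumption}

An adversary who only \emph{erases} cells, leaving their locations visible, is weaker, since the learner can fill the blanks with zeros. The quantities $s,q,r,\kappa,\sigma$ and $\eps>0$ are known to the learner.

\paragraph{Two natural reductions.}

Consider $q=r=4$ and $\|\ts\|_2=\sigma=1$. One may declare every row containing a bad cell to be an outlier. The optimal error under a fraction $\rho$ of row outliers is of order $\sqrt\rho$ \citep{zhu,bakshi}, so this gives $\sqrt{\eps d}$ and requires $\eps\lesssim 1/d$. One may instead estimate each entry of $\Sigma$ and of $\E[XY]$ separately, since each involves only two columns. Every entry then has error $\sqrt\eps$, and adding up these errors gives a bound of order $s\sqrt\eps$. We will see that the correct answer is $s^{1/3}\sqrt\eps$.

\paragraph{Light tails.}

For independent sub-Gaussian features, \citet{ccm} showed that a corruption level of order $1/(\sqrt s\log d)$ can be tolerated. For $X\sim\mathcal N(0,I_d)$ and independent Gaussian noise, \citet{ddklp} characterized the optimal error in terms of $\eps$, $d$, $\sigma$ and $\|\ts\|_2$, and found a critical level of order $1/\sqrt d$. In both settings $\ts=\E[XY]$, so each coefficient can be read from two columns. This is no longer possible when $\Sigma$ is unknown.

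\paragraph{Main contributions.}

\begin{itemize}
\item We identify the optimal contamination error under Assumptions~\ref{ass:dist} and~\ref{ass:corr} as an explicit function $\Psi_\eps(\ts)$ of the whole parameter (Section~\ref{sub:rate}). The critical corruption level is of order $s^{-q'/2}$. It moves from $1/s$ to $1/\sqrt s$ as $q$ increases from $2$ to $\infty$.
\item We attain this error in polynomial time, without knowing $\Psi_\eps(\ts)$ and with a sample size logarithmic in $d$ (Theorem~\ref{thm:upper}). The estimator clips the cells and the residuals at two different levels. As a by-product, the tolerance of order $1/\sqrt s$ extends, up to a logarithm, to correlated sub-Gaussian features (Corollary~\ref{cor:subg}).
\item We prove a matching lower bound around every $(s/2)$-sparse parameter, against an adversary who only erases features (Theorem~\ref{thm:lower}).
\item For $r<\infty$ and $1/q+1/r\le1/2$, we also determine the dependence of the minimax error on $n$, using a second estimator that is not computationally efficient (Section~\ref{sec:sample}).
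\end{itemize}

\section{Regression with clipped cells}
\label{sec:method}

\subsection{The rate}
\label{sub:rate}

A feature with $q$ moments may legitimately take values of order $\eps^{-1/q}$ in a fraction $\eps$ of the rows, so corruptions of this size cannot be screened out. One such corruption in column $j$ moves the residual by $\eps^{-1/q}|\ts_j|$. To move a residual by $h$, the adversary may therefore have to spend several cells on the same row. The fraction of rows on which it can afford this is about $\pi_\eps(\ts,h)$, where
\begin{equation}
\label{eq:pi}
\pi_\eps(\theta,h)=\eps\sum_{j=1}^d\min\Big(1,\frac{\eps^{-1/q}|\theta_j|}{h}\Big).
\end{equation}

\begin{definition}
\label{def:rate}
A pair $(h,\rho)$ is \emph{admissible} for $(\theta,\eps)$ if
\[
\eps s^{q'/2}\le\rho\le1,\qquad h\ge\sigma\rho^{-1/r},\qquad \pi_\eps(\theta,h)\le\rho .
\]
We define $\Psi_\eps(\theta)$ as the infimum of $h\rho^{1/q'}$ over admissible pairs.
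\end{definition}

One should think of $\rho$ as an effective fraction of row outliers. Moving a fraction $\rho$ of the residuals by $h$ changes the gradient of the risk by about $h\rho^{1/q'}$. The last two conditions say that neither the noise nor the adversary produces residuals of size $h$ more often than that. The first condition accounts for the corrupted features that multiply the residuals in the gradient. The function $\Psi_\eps(\theta)$ is nondecreasing in $\eps$, and its worst case over a ball has a closed form.

\begin{lemma}
\label{lem:ball}
Suppose that $\tau:=\eps^{1/q'}\sqrt s\le1$. The maximum $\Psi^B_\eps$ of $\Psi_\eps(\theta)$ over $s$-sparse vectors with $\|\theta\|_2\le B$ equals
\begin{equation}
\label{eq:ball}
\max\Big\{\sigma\tau^{1-q'/r},\ \sigma\Big(\frac{\tau B}{\sigma}\Big)^{1-r'/q},\ \tau B\Big\}
\end{equation}
if $\eps s>1$. If $\eps s\le1$, it equals the minimum of \eqref{eq:ball} and $\sigma(\eps s)^a$. In particular $\Psi_\eps^B\le\max(\sigma,B)$.
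\end{lemma}

Lemma~\ref{lem:ball} is proved in Appendix~\ref{sec:proofs}, and Table~\ref{tab:rates} displays two cases. The formal limit $q=r=\infty$ with $s=d$ reproduces the Gaussian rates of \citet{ddklp}. With finitely many moments there is an additional regime, in which the error is a fractional power of the signal-to-noise ratio.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & $q=r=4$ & $q,r\to\infty$\\
\midrule
$\eps\le1/s$ & $\min\{\sigma^{1/3}B^{2/3}s^{1/3}\sqrt\eps,\ \sigma\sqrt{\eps s}\}$ & $\min\{B\eps\sqrt s,\ \sigma\eps s\}$\\[3pt]
$1/s<\eps\le s^{-q'/2}$ & $\max\{\sigma^{1/3}B^{2/3}s^{1/3}\sqrt\eps,\ B\eps^{3/4}\sqrt s\}$ & $B\eps\sqrt s$\\[3pt]
Critical level & $s^{-2/3}$ & $s^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{The worst-case rate $\Psi^B_\eps$ for $B\ge\sigma$.}
\label{tab:rates}
\end{table}

\subsection{The estimator}

Let $\psi_c(x)=\max(-c,\min(x,c))$, applied entrywise to vectors, and let $H_c(x)=\int_0^x\psi_c$ be the Huber loss. We clip the observed features, $Z_i=\psi_M(\wt X_i)$, and minimize
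\begin{equation}
\label{eq:F}
F(\theta)=\frac1n\sum_{i=1}^nH_{4h}\big(\wt Y_i-\theta^\top Z_i\big)+\lambda\|\theta\|_1 .
\end{equation}
This objective was used for uncorrupted heavy-tailed data by \citet{sun}. Its minimization is a convex quadratic program, so it takes polynomial time. It is also suited to coordinate descent \citep{sst}: a partial derivative of the smooth part is an average of products of two clipped numbers, and an update costs $O(n)$.

The thresholds are tuned to a target error $t>0$. Given $\bar\rho\in(0,1]$, let
\begin{equation}
\label{eq:path}
\rho_t=\min\big\{\bar\rho,(t/\sigma)^{1/a}\big\},\qquad h_t=t\rho_t^{-1/q'}.
\end{equation}
Since the right target depends on $\ts$, Algorithm~\ref{alg} selects it by the method of \citet{lepski}. It uses the constants $C_1,C_2,\gamma$ of Proposition~\ref{prop:huber} below and $\bar\rho=(\gamma/\kappa)^{q'}$. It also takes a failure probability $\delta\in(0,1)$ and a crude bound $B\ge\max(\sigma,\|\ts\|_2)$, which enters the guarantee only through
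\begin{equation}
\label{eq:L}
L=\log(ed/s)+\log(5N/\delta),\qquad N=2+\log_2(\sqrt nB/\sigma).
\end{equation}

\begin{algorithm}[ht]
\caption{Regression with clipped cells}
\label{alg}
\begin{algorithmic}[1]
\STATE Put $\bar\eps=\max(\eps,L/n)$, $M=\kappa\bar\eps^{-1/q}$ and $Z_i=\psi_M(\wt X_i)$.
\STATE Put $t_0=\sigma(sL/n)^{(1-q'/r)/2}$ and $t_k=2^kt_0$. Let $m$ be the first index with $t_m>B$.
\FOR{$k=0,\dots,m$}
\STATE Compute $\wh\theta_k$ minimizing \eqref{eq:F} up to an additive $t_k^2$, with $h=\kappa h_{t_k}$ and $\lambda=C_1\kappa^2t_k/\sqrt s$.
\ENDFOR
\RETURN $\wh\theta=\wh\theta_k$ for the smallest $k$ such that $\|\wh\theta_k-\wh\theta_l\|_2\le2C_2\kappa^2t_l$ for all $k\le l\le m$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

We first analyze \eqref{eq:F} with fixed thresholds. Let $M,h,\rho>0$, $A\ge1$ and $\omega=\rho A$, and for the moment let $L$ be any number with $L\ge\max(2,\log(ed/s))$. We require the following tail conditions, for all $j$ and all $\|v\|_\Sigma\le1$:
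\begin{equation}
\label{eq:tails}
\begin{gathered}
\P(|X^j|>M)\le\eps,\qquad \E(|X^j|-M)_+\le\eps M,\qquad \E(|v^\top X|-A)_+\le\omega,\\
\P(|\xi|>h)\le\rho,\qquad \E\big[|v^\top X|\,|\xi|\ind{|\xi|>h}\big]\le h\omega .
\end{gathered}
\end{equation}
We also require the budget conditions
\begin{equation}
\label{eq:budget}
\frac Ln\le\eps\le\rho,\qquad \eps\sum_{j=1}^d\min\Big(1,\frac{M|\ts_j|}h\Big)\le\rho,\qquad \eps M\sqrt s\le\omega\le\gamma .
\end{equation}

\begin{proposition}
\label{prop:huber}
There are constants $C_1,C_2\ge1$ and $\gamma\in(0,1)$, depending only on $q$ and $\kappa$, with the following property. Suppose that Assumptions~\ref{ass:dist} and~\ref{ass:corr} and conditions \eqref{eq:tails} and \eqref{eq:budget} hold, that $\kappa\sqrt{sL/n}\le\omega$, and that $\lambda=C_1h\omega/\sqrt s$. With probability at least $1-5e^{-L}$, every $\theta$ such that $F(\theta)\le\min F+(h\omega)^2$ satisfies
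\[
\|\theta-\ts\|_2\le\|\theta-\ts\|_\Sigma\le C_2h\omega .
\]
\end{proposition}

The proof, in Appendix~\ref{sec:proofs}, treats separately the two ways in which a bad cell enters the gradient. As a multiplier of the residual, it affects a single partial derivative, and these errors add up to about $h\eps M\sqrt s$. Through the residual, it affects all partial derivatives. But this second error can be written as a weighted sum of \emph{clean} feature vectors, which the directional moments control without a further factor $\sqrt s$. No row needs to be free of corruption.

\begin{theorem}
\label{thm:upper}
There is a constant $C$, depending only on $q$ and $\kappa$, such that the following holds under Assumptions~\ref{ass:dist} and~\ref{ass:corr}. Let $L$ be given by \eqref{eq:L}. If $C\eps s^{q'/2}\le1$ and $n\ge CsL$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies
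\[
\|\wh\theta-\ts\|_2\le C\,\Psi_{C\eps}(\ts)+C\sigma\Big(\frac{sL}n\Big)^{(1-q'/r)/2}.
\]
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{sec:proofs}. Since $\Psi_\eps(\theta)\ge\sigma(\eps s^{q'/2})^a$, the first term dominates as soon as $n\ge L\eps^{-2/q'}$. Proposition~\ref{prop:huber} also applies to light tails.

\begin{corollary}
\label{cor:subg}
Suppose that Assumption~\ref{ass:corr} holds, that $\Sigma\succeq I$, and that $\ts$ is $s$-sparse with $\|\ts\|_2\le B$. Suppose that, for some $\kappa_0\ge1$ and $\sigma_0>0$ and for all $p\ge2$, $j$ and $v$,
\[
\|X^j\|_{L_p}\le\kappa_0\sqrt p,\qquad\|v^\top X\|_{L_p}\le\kappa_0\sqrt p\,\|v\|_\Sigma,\qquad\|\xi\|_{L_p}\le\sigma_0\sqrt p .
\]
There is $C=C(\kappa_0)$ such that, if $C\eps\sqrt{s\log(e/\eps)}\le1$ and $n\ge\eps^{-2}\log(5ed/(s\delta))$, a suitably tuned minimizer of \eqref{eq:F} has error at most $C(\sigma_0+B)\,\eps\sqrt s\log(e/\eps)$ with probability at least $1-\delta$.
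\end{corollary}

\section{A matching lower bound}
\label{sec:lower}

The lower bound rests on a random perturbation that shifts a given linear form by a prescribed amount, touches each cell rarely, and respects the moment assumption in every direction.

\begin{lemma}
\label{lem:shift}
Let $u\in\R^d$ have $k\ge1$ nonzero entries, and suppose that $\eps k^{q'/2}\le\rho\le1$ and $\pi_\eps(u,h)\ge\rho$. There is a random vector $D$, vanishing outside the support of $u$, such that for all $j$ and $v$
\[
u^\top D=h\ \text{ a.s.},\qquad\P(D_j\ne0)\le8\eps/\rho,\qquad\|v^\top D\|_{L_q}\le C_q\rho^{-1/q}\|v\|_2 .
\]
The constant $C_q\ge1$ depends only on $q$. The law of $D$ is invariant under the permutations of coordinates that fix $u$.
\end{lemma}

\begin{theorem}
\label{thm:lower}
Suppose that $\kappa\ge3\sqrt q$, $\eps s^{q'/2}\le1$ and $\eps n\ge\log_2(4s)$. Let $\theta$ be any $(s/2)$-sparse vector and put $\Psi=\Psi_{\eps/48}(\theta)$. There are distributions $P$ and $P'$ satisfying Assumption~\ref{ass:dist}, with parameters $\theta$ and $\theta'$, such that
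\begin{equation}
\label{eq:sep}
\frac{\Psi}{40C_q}\le\|\theta'-\theta\|_2\le\frac\Psi2\qquad\text{and}\qquad\Psi_{\eps/192}(\theta')\le\Psi .
\end{equation}
For each of them there is an adversary who erases at most $\eps n$ cells per feature and leaves the labels intact, such that every estimator has error at least $\Psi/(80C_q)$ with probability at least $3/8$ under $P$ or under $P'$.
\end{theorem}

Both statements are proved in Appendix~\ref{sec:proofs}. By the last inequality in \eqref{eq:sep}, the alternative $\theta'$ is no harder than $\theta$, up to a constant factor in $\eps$. The first term of Theorem~\ref{thm:upper} is therefore optimal around each such $\theta$, and knowing the locations of the bad cells changes only constants.

The constant factor in $\eps$ cannot always be moved in front of the rate, because $\Psi^B_\eps$ jumps at $\eps=1/s$ when $B/\sigma$ is large. The Gaussian problem has the same transition \citep{ddklp}.

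The two theorems also locate the critical level. If $\eps s^{q'/2}\to0$ and $sL/n\to0$, the error is $o(\sigma+\|\ts\|_2)$ by Theorem~\ref{thm:upper} and Lemma~\ref{lem:ball}. If $\eps s^{q'/2}$ is a constant, Theorem~\ref{thm:lower} shows that an error of order $\sigma$ is unavoidable on the ball $\|\ts\|_2\le\sigma$, however large $n$ is. No estimator then improves on $\wh\theta=0$ by more than a constant factor.

\section{Related works}

The closest works are those of \citet{ccm} and \citet{ddklp}, described in Section~\ref{sec:intro}. The latter proves lower bounds by coupling two models so that each coordinate rarely differs, and observes that erasures and corruptions have the same optimal error in the Gaussian case. We follow the same coupling principle. Our couplings are different, since they use rare large entries that Gaussian features do not have. \citet{liu} study mean estimation under coordinate-level corruption, and \citet{lohtan} study precision matrices through entrywise robust estimates. Practical methods for cellwise robust regression include the shooting S-estimator \citep{shooting} and the recent proposals of \citet{centofanti} and \citet{christidis}. We know of no minimax guarantee for these methods.

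For row outliers under moment assumptions, see \citet{kkm}, \citet{bakshi} and \citet{pjl}. \citet{zhu} also consider Wasserstein perturbations. The exponent $(q-2)/(q-1)$, which \eqref{eq:ball} gives for $r=q$, appears in their bounds for second moments and regression in that model.

Several ingredients of our upper bound are known. Entrywise clipping of heavy-tailed features is used by \citet{sun} and \citet{fan}, and the $\ell_1$-penalized Huber loss is analyzed under corrupted labels by \citet{dalalyan}. The control of sums over small sets of clean points is a form of resilience, or stability \citep{zhu,pjl}, and our curvature bound follows the small-ball method of \citet{mendelson}. What is new is the analysis when all rows may be corrupted, the calibration through \eqref{eq:pi}, and the proof that the resulting rate is optimal.

\section{Theoretical guarantee with the optimal sample size}
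\label{sec:sample}

For bounded noise, the second term of Theorem~\ref{thm:upper} has the usual order $\sigma\sqrt{sL/n}$. For $r<\infty$ it is larger. This loss can be removed by also clipping the features along each test direction, at the price of convexity. Let $K=(2\kappa^q)^{1/(q-2)}$ and
\begin{gather*}
V=\Big\{v\ \text{$2s$-sparse}:\ \frac1n\sum_{i=1}^n\min(|v^\top Z_i|,K)<\frac1{4K}\Big\},\\
\Gamma(\theta)=\sup_{v\in V}\Big|\frac1n\sum_{i=1}^n\psi_A(v^\top Z_i)\,\psi_{4h}(\wt Y_i-\theta^\top Z_i)\Big| .
\end{gather*}

\begin{proposition}
\label{prop:minmax}
Suppose that Assumptions~\ref{ass:dist} and~\ref{ass:corr} and conditions \eqref{eq:tails} and \eqref{eq:budget} hold, with $1/q+1/r\le1/2$. Suppose also that $\kappa\sqrt{sL/n}\le\min(\gamma,h\omega/\sigma)$. With probability at least $1-5e^{-L}$, we have $\Gamma(\ts)\le C_1h\omega$, and every $s$-sparse $\theta$ with $\Gamma(\theta)\le C_1h\omega$ satisfies $\|\theta-\ts\|_\Sigma\le C_2h\omega$.
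\end{proposition}

Let $\mathfrak M$ be the infimum of the errors $\|\wh\theta-\ts\|_2$ that some estimator guarantees with probability $3/4$, for all distributions satisfying Assumption~\ref{ass:dist} with $\|\ts\|_2\le B$ and all adversaries satisfying Assumption~\ref{ass:corr}.

\begin{theorem}
\label{thm:minimax}
Let $r<\infty$, $1/q+1/r\le1/2$, $\kappa\ge3\sqrt q$, $s\ge2$ and $B\ge\sigma$. There are $c,C>0$, depending only on $q,r,\kappa$, such that if $C\eps s^{q'/2}\le1$, $n\ge Cs\log(ed/s)$ and $\eps n\ge\log_2(4s)$, then
\[
c\Big(\Psi^B_{c\eps}+\sigma\sqrt{\frac{s\log(ed/s)}n}\Big)\le\mathfrak M\le C\Big(\Psi^B_{C\eps}+\sigma\sqrt{\frac{s\log(ed/s)}n}\Big).
\]
\end{theorem}

The proofs of Proposition~\ref{prop:minmax} and Theorem~\ref{thm:minimax} close Appendix~\ref{sec:proofs}.

\section{Conclusion}

Under moment assumptions, a fraction $\eps$ of corrupted cells acts like an effective fraction of row outliers. This fraction is at least $\eps s^{q'/2}$ and grows with a capped $\ell_1$ norm of the parameter. A convex estimator attains the resulting error, and no estimator does better even if the bad cells are marked.

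Three questions remain. We do not know whether the sampling term of Theorem~\ref{thm:minimax} can be attained in polynomial time together with the optimal contamination term. Our lower bound uses noise that is uncorrelated with the features but may depend on them, so independent noise may allow faster rates. Finally, we have not tried to optimize the dependence on $\kappa$.

\appendix

\section{Proofs}
\label{sec:proofs}

We often use the identity $a=1/q'-1/r$ and three facts that follow from writing $\pi_\eps(\theta,h)=\sum_j\min(\eps,\eps^{1/q'}|\theta_j|/h)$. For $s$-sparse $\theta$ and $0<x\le1$,
\begin{gather}
\pi_\eps(\theta,h)\le\min\big(\eps s,\ \eps^{1/q'}\sqrt s\,\|\theta\|_2/h\big),\label{eq:pi1}\\
\pi_\eps(\theta,h')\le\max(1,h/h')\,\pi_\eps(\theta,h),\qquad\pi_{x\eps}(\theta,h)\le x^{1/q'}\pi_\eps(\theta,h).\label{eq:pi2}
\end{gather}

\subsection{Proof of Lemma~\ref{lem:ball}}

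By \eqref{eq:pi1} we have $\pi_\eps(\theta,h)\le\min(\eps s,\tau B/h)$, with equality when $\theta$ has $s$ entries equal to $B/\sqrt s$. This vector is therefore a maximizer. For it, the last condition of Definition~\ref{def:rate} holds if and only if $\rho\ge\eps s$ or $h\rho\ge\tau B$.

The first alternative is available only when $\eps s\le1$. Since $\eps s\ge\eps s^{q'/2}$, its best value is $\sigma(\eps s)^a$. The best value of the second alternative is the minimum of $\max(\sigma\rho^a,\tau B\rho^{-1/q})$ over $\rho\in[\tau^{q'},1]$. The two functions cross at $\rho_1=(\tau B/\sigma)^{r'}$. The minimum equals $\sigma\tau^{aq'}$, $\sigma\rho_1^a$ or $\tau B$ according to whether $\rho_1$ lies below, in or above the interval. In each case it is the largest of these three numbers. Since $aq'=1-q'/r$ and $ar'=1-r'/q$, we obtain \eqref{eq:ball}. \qed

\subsection{Proof of Proposition~\ref{prop:huber}}

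Write $P_n$ for the average over $i=1,\dots,n$, and let
\[
\bar X=\psi_M(X),\qquad\wt\xi_i=\wt Y_i-Z_i^\top\ts,\qquad T=\{v:\ \|v\|_\Sigma\le1,\ \|v\|_1\le4\sqrt s\}.
\]
Recall that $\|v\|_2\le\|v\|_\Sigma$. All the events below concern only the clean sample.

\begin{lemma}
\label{lem:unif}
Let $g$ satisfy $g(0,y)=0$ and $|g(x,y)-g(x',y)|\le\varphi(y)|x-x'|$, where $0\le\varphi\le1$. Let $\nu\ge\max_j\|\varphi(\xi)X^j\|_{L_2}$. Under \eqref{eq:budget}, with probability at least $1-e^{-L}$,
\[
\sup_{v\in T}\big|(P_n-\E)\,g(v^\top\bar X,\xi)\big|\le C_0\big(\nu\sqrt{sL/n}+\omega\big),
\]
where $C_0$ is an absolute constant. One may always take $\nu=\kappa$.
\end{lemma}

\begin{proof}
Denote the supremum by $Q$ and let $p=L\ge2$. Let $z=n^{-1}\sum_i\zeta_i\varphi(\xi_i)\bar X_i$, with independent Rademacher signs $\zeta_i$. The contraction inequality \citep[Theorem~4.12]{lt} states that applying $1$-Lipschitz maps vanishing at zero to the coefficients of a Rademacher process at most doubles the $L_p$ norm of its absolute supremum. Together with symmetrization, it gives $\|Q\|_{L_p}\le4\|\sup_{v\in T}|v^\top z|\|_{L_p}$.

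For $v\in T$, H\"older's inequality and interpolation yield
\[
|v^\top z|\le\|v\|_1^{1-2/p}\|v\|_2^{2/p}\|z\|_p\le4s^{1/2-1/p}\|z\|_p .
\]
Hence $\|Q\|_{L_p}\le16\sqrt s\,(d/s)^{1/p}\max_j\|z_j\|_{L_p}$, and $(d/s)^{1/p}\le e$. Each $z_j$ is an average of independent centered variables bounded by $M$, with variance at most $\nu^2$. By Bernstein's inequality, $\|z_j\|_{L_p}$ is at most an absolute constant times $\nu\sqrt{p/n}+Mp/n$. Finally $\sqrt sML/n\le\eps M\sqrt s\le\omega$, and $\P(Q>e\|Q\|_{L_p})\le e^{-p}$.
\end{proof}

With $K=(2\kappa^q)^{1/(q-2)}\ge1$, we set $C_1=137+24C_0$ and $C_2=384K^3C_1$. We choose $\gamma$ so small that
\begin{equation}
\label{eq:gamma}
(12+2C_0)\gamma\le\frac1{16K},\qquad9K\gamma\le\frac1{16K},\qquad KC_2\gamma\le2 .
\end{equation}

\paragraph{Step 1: the features.}

In each column, $Z$ and $\bar X$ differ in at most $\eps n$ cells, and by at most $2M$. Together with \eqref{eq:tails}, this gives for $v\in T$
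\begin{equation}
\label{eq:cells}
P_n|v^\top(Z-\bar X)|\le2\eps M\|v\|_1\le8\omega,\qquad\E|v^\top(X-\bar X)|\le\eps M\|v\|_1\le4\omega .
\end{equation}

\paragraph{Step 2: the residuals.}

The function $\chi(x)=\min(1,|x|/h)$ is subadditive. By \eqref{eq:tails} and \eqref{eq:budget},
\[
\E\chi\big((X-\bar X)^\top\ts\big)\le\sum_j\E\chi\big(\ts_j(|X^j|-M)_+\big)\le\sum_j\min\Big(\eps,\frac{\eps M|\ts_j|}h\Big)\le\rho .
\]
An average of $n$ independent $[0,1]$-valued variables of mean at most $\rho$ exceeds $3\rho$ with probability at most $e^{(e-4)\rho n}\le e^{-L}$. So, with probability at least $1-2e^{-L}$, both $P_n\chi((X-\bar X)^\top\ts)$ and $P_n\ind{|\xi|>h}$ are at most $3\rho$.

Let $w_i=\chi(\wt\xi_i-\xi_i)$. From
\[
\wt\xi_i-\xi_i=(\wt Y_i-Y_i)+(X_i-\bar X_i)^\top\ts+(\bar X_i-Z_i)^\top\ts
\]
we deduce that
\begin{equation}
\label{eq:w}
P_nw\le\eps+3\rho+\eps\sum_j\min\Big(1,\frac{2M|\ts_j|}h\Big)\le6\rho .
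\end{equation}
If $|\wt\xi_i|>2h$, then $w_i=1$ or $|\xi_i|>h$. Therefore $P_n\ind{|\wt\xi|>2h}\le9\rho\le9\gamma$.

\paragraph{Step 3: curvature.}

Apply Lemma~\ref{lem:unif} to $g(x,y)=\min(|x|,K)$. Since $\kappa\sqrt{sL/n}\le\gamma$, \eqref{eq:cells} and \eqref{eq:gamma} show that, with probability at least $1-e^{-L}$,
\begin{equation}
\label{eq:norm}
\sup_{v\in T}\big|P_n\min(|v^\top Z|,K)-\E\min(|v^\top X|,K)\big|\le\frac1{16K}.
\end{equation}
If $\|v\|_\Sigma=1$, then $\E[(v^\top X)^2\ind{|v^\top X|>K}]\le\kappa^qK^{2-q}=1/2$, and so $\E\min(|v^\top X|,K)\ge1/(2K)$. Discarding the rows with $|\wt\xi_i|>2h$ lowers the empirical average by at most $9K\gamma$. Thus every $v\in T$ with $\|v\|_\Sigma=1$ satisfies
\begin{equation}
\label{eq:curv}
P_n\big[\ind{|\wt\xi|\le2h}\min(|v^\top Z|,K)\big]\ge\frac1{4K},\qquad P_n\big[\ind{|\wt\xi|\le2h}\min(|v^\top Z|,K)^2\big]\ge\frac1{16K^2},
\end{equation}
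where the second bound follows from the first by Jensen's inequality.

\paragraph{Step 4: the gradient.}

Write $\psi=\psi_{4h}$ and $G(v)=P_n[\psi(\wt\xi)\,v^\top Z]$. Apply Lemma~\ref{lem:unif} to $(|x|-A)_+$ and to $x\psi(y)/(4h)$. Since $\kappa\sqrt{sL/n}\le\omega$, both suprema are at most $2C_0\omega$ with probability at least $1-2e^{-L}$. For $v\in T$ we decompose
\[
G(v)=P_n\big[\psi(\wt\xi)\,v^\top(Z-\bar X)\big]+P_n\big[(\psi(\wt\xi)-\psi(\xi))\,v^\top\bar X\big]+P_n\big[\psi(\xi)\,v^\top\bar X\big]
\]
and bound each term in absolute value. The first is at most $32h\omega$ by \eqref{eq:cells}.

For the second, $|\psi(\wt\xi_i)-\psi(\xi_i)|\le8hw_i$ and $w_i|x|\le Aw_i+(|x|-A)_+$. By \eqref{eq:tails} and \eqref{eq:cells}, $\E(|v^\top\bar X|-A)_+\le5\omega$. With \eqref{eq:w}, the second term is at most $8h(6+5+2C_0)\omega$.

For the third, the identity $\E[\xi X]=0$ and \eqref{eq:tails} give
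\begin{equation}
\label{eq:bias}
\big|\E[\psi(\xi)\,v^\top X]\big|=\big|\E[(\psi(\xi)-\xi)\,v^\top X]\big|\le h\omega .
\end{equation}
With \eqref{eq:cells}, the third term is at most $(8C_0+16+1)h\omega$. The three bounds add up to $C_1h\omega$. By homogeneity,
\begin{equation}
\label{eq:grad}
|G(v)|\le C_1h\omega\max\Big(\|v\|_\Sigma,\frac{\|v\|_1}{4\sqrt s}\Big)\qquad\text{for all }v\in\R^d .
\end{equation}

\paragraph{Step 5: conclusion.}

The events above hold together with probability at least $1-5e^{-L}$. Let $\ell=C_2h\omega$, so that $K\ell\le2h$ by \eqref{eq:gamma}, and let $\|v\|_\Sigma=\ell$. The quantity $H_{4h}(y-x)-H_{4h}(y)+\psi(y)x$ is nonnegative, and it is at least $\frac12\min(|x|,2h)^2$ when $|y|\le2h$. Sparsity gives $\|\ts+v\|_1-\|\ts\|_1\ge\|v\|_1-2\sqrt s\,\ell$. Therefore
\[
F(\ts+v)-F(\ts)\ge\tfrac12P_n\big[\ind{|\wt\xi|\le2h}\min(|v^\top Z|,K\ell)^2\big]-|G(v)|+\lambda\big(\|v\|_1-2\sqrt s\,\ell\big).
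\]
If $\|v\|_1>4\sqrt s\,\ell$, then $|G(v)|\le\lambda\|v\|_1/4$ by \eqref{eq:grad}, and the right side is at least $\lambda\|v\|_1/4\ge C_1h\omega\ell$. Otherwise $v/\ell\in T$, and by \eqref{eq:curv} and \eqref{eq:grad} the right side is at least
\[
\frac{\ell^2}{32K^2}-3C_1h\omega\ell\ge C_1h\omega\ell .
\]
By convexity, $F(\theta)-F(\ts)\ge C_1h\omega\ell>(h\omega)^2$ whenever $\|\theta-\ts\|_\Sigma\ge\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sub:proof-upper}

Let $C_3=\bar\rho^{-q'}$ and $\Psi^*=\Psi_{C_3\bar\eps}(\ts)$. For $C$ large enough we have $C_3\bar\eps s^{q'/2}\le1$, $C_3sL/n\le1$ and $(sL/n)^{q'/2}\le\bar\rho$. By Lemma~\ref{lem:ball}, $\Psi^*\le B$.

\paragraph{Step 1: for $t>\Psi^*$, the pair $(h_t,\rho_t)$ is admissible for $(\ts,\bar\eps)$.}

Take a pair $(h_1,\rho_1)$ admissible for $(\ts,C_3\bar\eps)$ with $h_1\rho_1^{1/q'}\le t$. By \eqref{eq:pi2}, the pair $(h_2,\rho_2)=(h_1\bar\rho^{-1/r},\bar\rho\rho_1)$ is admissible for $(\ts,\bar\eps)$. It satisfies $\rho_2\le\bar\rho$ and
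\[
\sigma\rho_2^a\le h_2\rho_2^{1/q'}=\bar\rho^ah_1\rho_1^{1/q'}\le t .
\]
It follows that $\rho_t\ge\rho_2\ge\bar\eps s^{q'/2}$ and that $h_2/h_t\le(\rho_t/\rho_2)^{1/q'}\le\rho_t/\rho_2$. By \eqref{eq:pi2}, $\pi_{\bar\eps}(\ts,h_t)\le\rho_t$. Finally, $t\ge\sigma\rho_t^a$ is the inequality $h_t\ge\sigma\rho_t^{-1/r}$.

\paragraph{Step 2: the conditions of Proposition~\ref{prop:huber}.}

For $t>\Psi^*$ take $\bar\eps$ in place of $\eps$, and
\[
M=\kappa\bar\eps^{-1/q},\qquad\rho=\rho_t,\qquad A=\kappa\rho_t^{-1/q},\qquad h=\kappa h_t .
\]
Then $\omega=\kappa\rho_t^{1/q'}\le\gamma$ and $h\omega=\kappa^2t$. Admissibility and $\bar\eps\ge L/n$ give \eqref{eq:budget}. The first four conditions of \eqref{eq:tails} follow from Markov's inequality and from $(|x|-c)_+\le|x|^qc^{1-q}$. By H\"older's inequality, the last expectation in \eqref{eq:tails} is at most $\kappa\sigma\rho_t^a\le\kappa t\le h\omega$. If moreover $t\ge t_0$, then $\rho_t\ge(sL/n)^{q'/2}$, that is, $\kappa\sqrt{sL/n}\le\omega$.

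\paragraph{Step 3: selection.}

Since $\sigma/\sqrt n\le t_0\le\sigma$, the grid has at most $N$ points. Let $k^*\le m$ be the first index with $t_{k^*}>\Psi^*$. By Proposition~\ref{prop:huber} and a union bound, with probability at least $1-\delta$ we have $\|\wh\theta_l-\ts\|_2\le C_2\kappa^2t_l$ for all $l\ge k^*$. The index $k^*$ then passes the final test of Algorithm~\ref{alg}, so the selected index is at most $k^*$. Comparing with $\wh\theta_{k^*}$ gives
\[
\|\wh\theta-\ts\|_2\le3C_2\kappa^2t_{k^*}\le3C_2\kappa^2\max(t_0,2\Psi^*).
\]
If $\bar\eps=\eps$, this is the claim. If $\bar\eps=L/n$, then by Lemma~\ref{lem:ball}
\begin{equation}
\label{eq:smalleps}
\Psi^*\le\Psi^B_{C_3L/n}\le\sigma(C_3sL/n)^a .
\end{equation}
The right side is at most $C_3t_0$, because $(1-q'/r)/2=aq'/2\le a\le1$. \qed

\subsection{Proof of Corollary~\ref{cor:subg}}

Assumption~\ref{ass:dist} holds with $q=r=4$, $\kappa=2\kappa_0$ and $\sigma=2\sigma_0$. Let $p=\log(e/\eps)$, which is at least $2$ for $C$ large. Take
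\[
M=A=e\kappa_0\sqrt p,\qquad h=e\sqrt p\,(\sigma_0+B),\qquad\rho=\kappa_0\eps\sqrt s,\qquad L=\log\frac{5ed}{s\delta}.
\]
The moments of order $p$ and the inequalities $e^{-p}\le\eps\le\rho$ give the first four conditions of \eqref{eq:tails}. By H\"older's inequality, the last expectation there is at most $\kappa_0\sigma_0p\,e^{2-p}\le hA\eps\le h\omega$. Next, $\eps M\|\ts\|_1/h\le\rho$, and $\omega=e\kappa_0^2\eps\sqrt{sp}\le\gamma$ for $C$ large. Also $\eps M\sqrt s\le\omega$, and $n\ge L/\eps^2$ gives $L/n\le\eps$ and $\kappa\sqrt{sL/n}\le\omega$. Proposition~\ref{prop:huber} bounds the error by $C_2h\omega=C_2e^2\kappa_0^2(\sigma_0+B)\eps\sqrt s\,p$. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

Let $\eta=\eps/\rho\le1$ and $M=\eps^{-1/q}$. For $j$ in the support of $u$, let $w_j=\min(1,M|u_j|/h)$ and let $b_j$ be independent Bernoulli variables of mean $\eta$. The sum $W=\sum_jb_jw_j$ has mean $\mu=\pi_\eps(u,h)/\rho\ge1$, and $\E W^2\le\mu+\mu^2\le2\mu^2$. By the Paley--Zygmund inequality, $\P(W\ge1/2)\ge1/8$.

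Draw $b$ conditionally on $W\ge1/2$, and put $D_j=hb_jw_j/(u_jW)$ on the support of $u$ and $D_j=0$ elsewhere. Then $u^\top D=h$, $|D_j|\le2Mb_j$ and $\P(D_j\ne0)\le8\eta$. The construction has the stated symmetry.

Rosenthal's inequality \citep{rosenthal} for independent nonnegative variables $Q_j$ reads
\[
\Big\|\sum_jQ_j\Big\|_{L_q}\le C'_q\Big(\sum_j\E Q_j+\Big(\sum_j\E Q_j^q\Big)^{1/q}\Big).
\]
We remove the conditioning at the cost of a factor $8^{1/q}$ and apply it to $Q_j=|v_j|b_j$. For $\|v\|_2=1$ this gives
\[
\|v^\top D\|_{L_q}\le2\cdot8^{1/q}C'_q\big(M\eta\sqrt k+M\eta^{1/q}\big).
\]
It remains to note that $M\eta^{1/q}=\rho^{-1/q}$ and $M\eta\sqrt k=(\eps k^{q'/2})^{1/q'}/\rho\le\rho^{-1/q}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\eps_1=\eps/48$ and $\rho_0=\eps_1s^{q'/2}$, so that $\sigma\rho_0^a\le\Psi<\infty$. We construct a triple $(X,X',Y)$, and let $P$ and $P'$ be the laws of $(X,Y)$ and $(X',Y)$.

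\paragraph{Step 1: reduction to three cases.}

Let $t=\Psi/2$ and define $(h_t,\rho_t)$ by \eqref{eq:path} with $\bar\rho=1$. This pair has $h_t\rho_t^{1/q'}=t<\Psi$, so it is not admissible for $(\theta,\eps_1)$. It does satisfy $\rho_t\le1$ and $h_t\ge\sigma\rho_t^{-1/r}$. Hence one of the following holds.
\begin{enumerate}
\item[(i)] $\rho_t<\rho_0$, and therefore $t<\sigma\rho_0^a$.
\item[(ii)] $t\le\sigma$, $h_t=\sigma\rho_t^{-1/r}$ and $\pi_{\eps_1}(\theta,h_t)>\rho_t\ge\rho_0$.
\item[(iii)] $t>\sigma$ and $\pi_{\eps_1}(\theta,t)>1$.
\end{enumerate}

Below, $S_0$ and the entries of $S=(S_1,\dots,S_d)$ are Rademacher signs. The variable $U$ equals $\pm1$ with probability $\rho/2$ each, and $0$ otherwise. The vector $D$ is given by Lemma~\ref{lem:shift} at level $\eps_1$. All these variables are independent. We write $A=\rho^{-1/q}$, so that $\rho A^2\le1$, and $e_j$ for the $j$-th coordinate vector.

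Each feature vector we construct has the form $G+\Delta$, where $v^\top G$ is a Rademacher sum of variance $4\|v\|_2^2$ and $\|v^\top\Delta\|_{L_q}\le\|v\|_2$. By the triangle and Khintchine inequalities,
\[
\|v\|_2\le\|v^\top(G+\Delta)\|_{L_2},\qquad\|v^\top(G+\Delta)\|_{L_q}\le3\sqrt q\,\|v\|_2 .
\]
So the conditions on the features in Assumption~\ref{ass:dist} will hold.

\paragraph{Step 2: case (i).}

Let $k=\lceil s/2\rceil$, and let $u$ be a unit vector with $k$ entries equal to $1/\sqrt k$, placed outside the support of $\theta$. Let $\rho=\eps_1k^{q'/2}\in[\rho_0/2,\rho_0]$. Then $\pi_{\eps_1}(u,A)=\min(\eps_1k,\rho)=\rho$, so Lemma~\ref{lem:shift} provides $D$ with $u^\top D=A$. By symmetry, $\E D=Au$. With $g=\sigma\rho^{-1/r}/2$, put
\[
X=2\big(S+(S_0-u^\top S)u\big),\qquad X'=X+\frac{UD}{C_q},\qquad Y=\theta^\top X+gU=\theta^\top X'+gU .
\]
Under $P$ the parameter is $\theta$, and the noise $gU$ has $L_r$ norm $\sigma/2$. Moreover
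\[
\E[X'X'^\top]u=\Big(4+\frac{\rho A^2}{C_q^2}\Big)u,\qquad\E[gUX']=\frac{g\rho A}{C_q}u=\frac{\sigma\rho^a}{2C_q}u .
\]
So the parameter of $P'$ is $\theta'=\theta+\beta u$, where
\[
\frac t{20C_q}\le\frac{\sigma\rho^a}{10C_q}\le\beta\le\frac{\sigma\rho^a}{8C_q}\le\frac\Psi8 .
\]
Its noise is $(g-\beta A/C_q)U-2\beta S_0$. Since $0\le\beta A/C_q\le g$, this has $L_r$ norm at most $\sigma/2+2\beta\le\sigma$.

\paragraph{Step 3: case (ii).}

Let $\rho=\rho_t$, take $D$ with $\theta^\top D=h_t$, and fix $j$ with $\theta_j=0$. With $g=h_t/(2C_q)$, put
\[
X'=2S+\frac A2Ue_j,\qquad X=X'+\frac{UD}{2C_q},\qquad Y=\theta^\top X=\theta^\top X'+gU .
\]
Under $P$ the parameter is $\theta$ and the noise is zero. The coordinates of $X'$ are centered and independent, and only the $j$-th is correlated with $U$. So $\theta'=\theta+\beta e_j$, where
\[
\beta=\frac{g\rho A/2}{4+\rho A^2/4}\in\Big[\frac t{18C_q},\frac t{16C_q}\Big],
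\]
because $h_t\rho A=t$. The noise of $P'$ is $(g-\beta A/2)U-2\beta S_j$. Since $0\le\beta A/2\le g$, its $L_r$ norm is at most $\sigma/2+t/8\le\sigma$.

\paragraph{Step 4: case (iii).}

Let $\rho=1$, take $D$ with $\theta^\top D=t$, and fix $j$ with $\theta_j=0$. Put
\[
X'=2S,\qquad X=X'+\frac{S_jD}{C_q},\qquad\theta'=\theta+\frac t{2C_q}e_j,\qquad Y=\theta^\top X=\theta'^\top X' .
\]
Both models are noiseless, with parameters $\theta$ and $\theta'$.

\paragraph{Step 5: conclusion.}

In all three cases $\theta'$ is $s$-sparse and the first part of \eqref{eq:sep} holds. For the second part, let $(h,\rho)$ be any pair admissible for $(\theta,\eps_1)$. Then $\|\theta'-\theta\|_2\le\Psi\le h\rho^{1/q'}$ and $\eps_1^{1/q'}\sqrt s\le\rho^{1/q'}$. By \eqref{eq:pi1}, $\pi_{\eps_1}(\theta'-\theta,h)\le\rho^{2/q'}\le\rho$, and so $\pi_{\eps_1}(\theta',h)\le2\rho$. By \eqref{eq:pi2} the pair is admissible for $(\theta',\eps_1/4)$, which proves \eqref{eq:sep}.

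The vectors $X$ and $X'$ can differ only in a fixed set of at most $s$ coordinates, and in each with probability at most $8\eps_1=\eps/6$. Draw $n$ independent copies of $(X,X',Y)$. By Chernoff's bound, the probability that some column contains more than $\eps n$ disagreements is at most $s(e/6)^{\eps n}\le s2^{-\eps n}\le1/4$.

Each adversary completes its sample to such triples, by drawing the missing feature vectors from their conditional law. It erases all disagreeing cells if the budget allows, and does nothing otherwise. With probability at least $3/4$, the two coupled experiments produce the same table. On this event, any output is at distance at least $\|\theta'-\theta\|_2/2$ from one of the two parameters. The two failure probabilities therefore sum to at least $3/4$. \qed

\subsection{Proof of Proposition~\ref{prop:minmax}}

Steps~1 to~3 in the proof of Proposition~\ref{prop:huber} need only $\kappa\sqrt{sL/n}\le\gamma$, so their conclusions hold with probability at least $1-3e^{-L}$. Every $2s$-sparse $v$ with $\|v\|_\Sigma\le1$ lies in $T$. The average defining $V$ is nondecreasing along rays, so \eqref{eq:curv} implies $V\subset T$. Conversely, by \eqref{eq:norm}, $V$ contains all $2s$-sparse $v$ with $\|v\|_\Sigma\le1/(8K)$.

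Write $\psi=\psi_{4h}$ and let $v\in T$. By \eqref{eq:cells} and \eqref{eq:w},
\[
\big|P_n[\psi_A(v^\top Z)\psi(\wt\xi)]-P_n[\psi_A(v^\top\bar X)\psi(\xi)]\big|\le32h\omega+48h\omega .
\]
Apply Lemma~\ref{lem:unif} to $g(x,y)=\psi_A(x)\psi(y)/(4h)$, with $\varphi=|\psi|/(4h)$. Since $1/q+1/r\le1/2$, H\"older's inequality allows $\nu=\kappa\sigma/(4h)$. So, with probability at least $1-e^{-L}$, the second average above is within $5C_0h\omega$ of its expectation for all $v\in T$. By \eqref{eq:cells}, \eqref{eq:tails} and \eqref{eq:bias}, this expectation is at most $(16+4+1)h\omega$ in absolute value. Hence $\Gamma(\ts)\le(101+5C_0)h\omega\le C_1h\omega$.

Now let $\theta=\ts+\ell'v$ be $s$-sparse, with $\|v\|_\Sigma=1$ and $\ell'\ge\ell=C_2h\omega$. Then $v\in T$ and $u=v/(8K)\in V$, so that
\[
\Gamma(\ts)+\Gamma(\theta)\ge P_n\Big[\psi_A(u^\top Z)\big(\psi(\wt\xi)-\psi(\wt\xi-\ell'v^\top Z)\big)\Big].
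\]
Each term of this average is nonnegative. When $|\wt\xi_i|\le2h$, the $i$-th term is at least $\frac\ell{8K}\min(|v^\top Z_i|,K)^2$, because $A\ge1$ and $K\ell\le2h$. By \eqref{eq:curv} the average is at least $\ell/(128K^3)=3C_1h\omega$. Thus $\Gamma(\theta)\ge2C_1h\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bound, let $L=\log(ed/s)+3$, $\bar\eps=\max(\eps,L/n)$ and $t=\Psi^B_{C_3\bar\eps}+\sigma\sqrt{sL/n}$. Use the parameters of Step~2 in Appendix~\ref{sub:proof-upper}. Since $t>\Psi_{C_3\bar\eps}(\ts)$, conditions \eqref{eq:tails} and \eqref{eq:budget} hold, with $h\omega=\kappa^2t$. For $C$ large we also have $\kappa\sqrt{sL/n}\le\min(\gamma,h\omega/\sigma)$.

Output an $s$-sparse $\theta$ with $\Gamma(\theta)\le C_1\kappa^2t$, or zero if there is none. By Proposition~\ref{prop:minmax}, the error is at most $C_2\kappa^2t$ with probability at least $1-5e^{-4}\ge3/4$. This is the claimed bound if $\bar\eps=\eps$. If $\bar\eps=L/n$, we conclude with \eqref{eq:smalleps} and $a\ge1/2$.

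For the lower bound, let $\theta$ have $\lfloor s/2\rfloor\ge s/3$ equal nonzero entries and norm $B/2$. With $\eps_1=\eps/48$,
\[
\pi_{\eps_1}(\theta,h)\ge\min\Big(\frac{\eps_1s}3,\frac{\eps_1^{1/q'}\sqrt sB}{4h}\Big)\ge\min\Big(\frac{\eps_1s}{16},\frac{(\eps_1/16)^{1/q'}\sqrt sB}h\Big).
\]
By \eqref{eq:pi1}, this implies $\Psi_{\eps_1}(\theta)\ge\Psi^B_{\eps_1/16}$. By Lemma~\ref{lem:ball}, $\Psi_{\eps_1}(\theta)\le B$, so the alternative $\theta'$ of Theorem~\ref{thm:lower} has norm at most $B$. That theorem gives $\mathfrak M\ge\Psi^B_{\eps/768}/(80C_q)$.

Finally, Assumption~\ref{ass:dist} covers standard Gaussian features with independent Gaussian noise of variance $\sigma_1^2=\sigma^2/r$. In this uncorrupted model, the classical bound from Fano's inequality states that no estimator guarantees an error smaller than an absolute constant times $\sigma_1\sqrt{s\log(ed/s)/n}$ with probability $3/4$, already over $s$-sparse vectors whose norm is of that order \citep{rwy,verzelen}. For $C$ large, these vectors have norm at most $B$. Averaging the two lower bounds completes the proof. \qed

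\end{document}
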